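\documentclass[conference,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\begin{document}
\title{Optimal Fixed-Confidence Best Arm Identification under a Prior: Sharp Sample Sizes, Uniformly in the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The means of $n$ arms are drawn independently from a known prior, and the best arm must be named with error probability at most $\delta$. Azizi, Ross and Zhang bounded the accuracy of the vector at a time (VT) rule for this problem and approximated its mean sample size. Later work found the order of the optimal sample size for fixed $n$. We determine the optimum over all adaptive rules to within a factor $1+o(1)$, for Bernoulli and Normal arms, whenever $n/\delta\to\infty$ and $\delta$ stays away from $1$. For many Bernoulli arms with a uniform prior it is $g(\delta)n\log n+\pi\kappa n/(4\delta)$. The function $g$ comes from an explicit differential equation, and $\kappa$ is a universal constant. The optimum is attained by combining early elimination with a search that may leave arms unsampled, or with a phased VT rule. The original VT rule, with its proposed calibration, needs at least of order $n\log n/\delta$ observations.
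\end{abstract}

\section{Introduction and Formulation}

There are $n\ge2$ arms whose unknown means are independent draws from a prior $F$. Given the means, all observations are independent. We treat the two models of \cite{arz}.
\begin{itemize}
\item \emph{Bernoulli case.} Arm $i$ has success probability $p_i$, and $F$ has a density $f$ that is continuous on $[0,1]$ with $f(1)>0$. The uniform prior is the main example.
\item \emph{Normal case.} Arm $i$ has mean $\mu_i$ and known variance $\sigma^2$, and $F$ is the standard Normal distribution function $\Phi$.
\end{itemize}
A rule samples adaptively, possibly with randomization, and then recommends an arm $J$. It takes $N_i$ observations from arm $i$ and $N$ in all. Let $C$ be the event that $J$ is the best arm. With probabilities averaged over the prior, the quantity of interest is
\[
N^*(n,\delta)=\inf\{\E N:\ \Prob(C)\ge1-\delta\}.
\]

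The VT rule of \cite{bks} samples all remaining arms in each round and discards an arm that falls $k$ successes behind another. Proposition 1 of \cite{arz} bounds its accuracy under the prior, which gives a way to choose $k$, and approximates $\E N$. It gives no lower bound for other rules. Jang, Komiyama and Yamazaki \cite{jky} proved, for a fixed number of Normal arms, a lower bound of order $1/\delta$ and an upper bound larger by a logarithm. Huang, Hou and Tan \cite{hht} removed the logarithm. Their exact constants concern rules that may abstain with probability much larger than $\delta$. Russo and Pacchiano \cite{rp} obtained the order in $\delta$ for a wide class of priors, and for exponential families with variance bounded away from zero. All three papers fix $n$, and their upper and lower bounds on $N^*$ differ by factors that may depend on $n$.

We find $N^*$ with its exact constant, however $n$ and $\delta$ are related. If $n/\delta\to\infty$ and $\limsup\delta<1$, then in the Bernoulli and Normal cases, respectively,
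\begin{align}
N^*(n,\delta)&\sim f(1)\,g(\delta)\,n\log n+\kappa\,\frac{\Gamma_n^2}{\delta},\label{eq:B}\\
N^*(n,\delta)&\sim n\Bigg[g(\delta)+\sum_{1\le j\le\sigma^2}\Phi\bigg(\frac{\sigma\sqrt{2\log(1/\delta)}-\sqrt{2j\log n}}{\sqrt{j+\sigma^2}}\bigg)\Bigg]+\kappa\,\frac{\Gamma_n^2}{\delta}.\label{eq:N}
\end{align}
The function $g(\delta)=1-\sqrt\delta+O(\delta)$ and the constant $\kappa$ do not depend on the model. The number $\Gamma_n$ measures how likely the two best arms are to be nearly tied. They are defined in \eqref{eq:g}, \eqref{eq:kappa} and \eqref{eq:Gamma}. In each formula the first term is the cost of finding the leading arms, and the second is the cost of separating them.

For fixed $n$ only the second term matters. It is the bandit counterpart of the Bayes risk of testing the sign of one parameter, studied by Bickel and Yahav \cite{by} and Lai \cite{lai}. Our main contributions are the first term, the validity of the second uniformly in $n$, and the fact that the two add.

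Several of our tools have earlier sources. Elimination in geometric phases with decreasing confidence is used in \cite{hht,rp}. Discarding an arm after one failure, followed by a second check, comes from infinite-armed bandits \cite{berry,bp}, and is related to the early elimination in \cite{arz}. Approximating an adaptive two-arm experiment by a Brownian one, in a direction where the allocation is irrelevant, is an idea found in \cite{adu}. The problem defining $g$ is a version, with recall and sampling cost, of the full-information best choice problem \cite{gm}. Rank-based versions with sampling cost were reduced to differential equations in \cite{lor}.

Section \ref{sec:pre} introduces $g$, $\kappa$ and $\Gamma_n$. Section \ref{sec:vt} analyzes a phased VT rule and shows that no rule separates the leaders more cheaply. Sections \ref{sec:bern} and \ref{sec:normal} prove \eqref{eq:B} and \eqref{eq:N}, and Section \ref{sec:comp} compares the optimum with the original VT rule.

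\section{Preliminaries}\label{sec:pre}

We attach an infinite sequence of observations to each arm, of which a rule reads an initial segment. The best arm is called $*$. We write $x\lesssim y$ if $x/y$ is bounded by a constant depending only on $f$ or $\sigma$, and $c$ denotes a positive constant of that kind.

Since it suffices to prove \eqref{eq:B} and \eqref{eq:N} along subsequences, we assume throughout that $\delta\to\delta_0\in[0,1)$ and that $n$ is constant or tends to infinity. If $\delta_0>0$, then $n\to\infty$. The three lemmas of this section are proved in the appendix.

\subsection{Searching with Recall}

Suppose $M$ items have i.i.d.\ scores with a known continuous distribution. We inspect them one at a time and stop after $D\ge0$ inspections. A \emph{miss} occurs if the item with the highest score was not inspected. Let $g_M(\delta)$ be the infimum of $\E D/M$ over randomized searches with $\Prob(\text{miss})\le\delta$, and let
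\[
r_M(u)=\inf\{\Prob(\text{miss})+u\,\E D/M\}.
\]
Put $\psi(y)=y+(1-y)\log(1-y)$. Let $w$ solve
\[
w'(u)=1-\psi(w(u))/u,\qquad w(0)=0,\qquad 0\le w(u)\le u,
\]
up to the first point $u_*$ at which $w=1$, and define
\begin{equation}\label{eq:g}
g(\delta)=\sup_{0<u\le u_*}\frac{w(u)-\delta}{u},\qquad 0\le\delta<1 .
\end{equation}

\begin{lemma}\label{lem:search}
(a) The solution $w$ exists and is unique, and $u_*<\infty$. The function $g$ is positive and continuous, and $g(\delta)=1-\sqrt\delta+O(\delta)$.

(b) $r_M(u)\to w(u)$ uniformly on $(0,u_*]$. The value $r_M(u)$ is unchanged by side information, provided that, given everything seen, the uninspected scores remain i.i.d.\ with their original law.

(c) $g_M(\delta)\to g(\delta)$ for each $\delta\in(0,1)$.
\end{lemma}

\subsection{Testing the Sign of a Drift}

Let $Y$ be a Brownian motion with unit variance and drift $\theta$. A test is a stopping time $\tau$ with a decision $d\in\{-1,1\}$. Its \emph{$K$-risk} is $\bar e+\bar t$, where
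\[
\bar e=\int_{-K}^K\Prob_\theta(d\ne\sgn\theta)\,d\theta,\qquad
\bar t=\int_{-K}^K\E_\theta\tau\,d\theta .
\]
Let $\rho_K$ be the infimum of the $K$-risk. It is nondecreasing in $K$, and we set
\begin{equation}\label{eq:kappa}
\rho=\lim_{K\to\infty}\rho_K,\qquad \kappa=\rho^2/4 .
\end{equation}

We also need a discrete version. Let $T/h$ be an integer. A \emph{grid experiment} consists of a filtration $(\mathcal F_l)_{0\le l\le T/h}$ and adapted variables $Z_l$ such that, under a law $Q_0$, each $Z_l$ is $N(0,h)$ and independent of $\mathcal F_{l-1}$. We put $Y_{lh}=Z_1+\dots+Z_l$ and $dQ_\theta=e^{\theta Y_T-\theta^2T/2}dQ_0$. A \emph{grid test} uses this filtration and stops at one of the times $0,h,\dots,T$.

\begin{lemma}\label{lem:test}
(a) $\sqrt{2/\pi}\le\rho<\infty$.

(b) Every grid test has $K$-risk at least $\rho_K$.

(c) Some grid test has $K$-risk at most $\rho_K+2Kh+T^{-1/2}$ and is an almost everywhere continuous function of $(Z_1,\dots,Z_{T/h})$.
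\end{lemma}

\subsection{Gaps between the Leading Arms}

Define the \emph{level} of arm $i$ by $a_i=2\arcsin\sqrt{p_i}$ or $a_i=\mu_i/\sigma$. On this scale one observation has Fisher information $1$. Let $\hat a_i$ be the same function of a sample mean, and let $\Delta_i=a_*-a_i$. Write $\nu$ and $G$ for the prior density and distribution function of a level, and put
\begin{equation}\label{eq:Gamma}
\Gamma_n=n(n-1)\int\nu(a)^2G(a)^{n-2}\,da .
\end{equation}
This is the near-tie coefficient of \cite{jky}, computed for levels. In the Bernoulli case it equals $n(n-1)\int_0^1f^2F^{n-2}\sqrt{p(1-p)}\,dp$. We also use
\[
q(a,y,z)=n(n-1)\,\nu(a+y)\,\nu(a-y)\,G(a-z)^{n-2}/\Gamma_n ,
\]
so that $q(\cdot,0,0)$ is a probability density.

For a sample size scale $L$, put $\eta=\Gamma_n/\sqrt L$. Write the levels of the two best arms, in the order of their indices, as $a+\theta/\sqrt L$ and $a-\theta/\sqrt L$. A change of variables shows that $(a,\theta)$ has density
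\begin{equation}\label{eq:dens}
\eta\,q\big(a,\theta/\sqrt L,|\theta|/\sqrt L\big).
\end{equation}
Let $R$ be the set of \emph{regular} levels. In the Normal case $R=\mathbb R$. In the Bernoulli case $R$ consists of the $a\in(0,\pi)$ with $Lp(1-p)\ge1/\eta$, where $p=\sin^2(a/2)$.

\begin{lemma}\label{lem:gap}
(a) Given the levels, if each estimate uses $t$ observations, then for $x\ge0$ and either sign,
\[
\Prob\big(\pm(\hat a_*-\hat a_i-\Delta_i)\ge x\big)\le2e^{-tx^2/16}.
\]

(b) As $n\to\infty$, $\Gamma_n^2\sim\pi f(1)n/4$ in the Bernoulli case and $\Gamma_n^2\sim2\sigma^2\log n$ in the Normal case. In particular $\inf_n\Gamma_n>0$.

(c) For $r\in\{1,2\}$ and $s\ge\Gamma_n^2$, summing over distinct non-best arms,
\[
\E\sum_{i_1,\dots,i_r}e^{-s(\Delta_{i_1}^2+\dots+\Delta_{i_r}^2)}\lesssim(\Gamma_n/\sqrt s)^r .
\]

(d) If $\eta\to0$ and $K$ is fixed, then $\int_Rq(a,0,0)\,da\to1$, and $\int|q(a,y,z)-q(a,0,0)|\,da\to0$ uniformly over $|y|,|z|\le K/\sqrt L$.
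\end{lemma}

\section{VT Rule with a Final Duel}\label{sec:vt}

This section covers both models and assumes $\delta\to0$. Algorithm \ref{alg:vt} starts from a set $\mathcal S$ of arms that have survived early elimination. Its phases are numbered downwards from $j_1$ to $j_0\ge1$, where $j_1$ is the largest $j$ with $L2^{-j}\ge512\,\Gamma_n^2$. Phase $j$ has sample size $t_j=\lceil L2^{-j}\rceil$ and critical value $x_j=4\sqrt{j/t_j}$.

\begin{algorithm}[ht]
\caption{Phased VT with a final duel}\label{alg:vt}
\begin{algorithmic}
\STATE \textbf{Input}: $\mathcal S$, $L$, $j_0$, and a grid test with mesh $h$ and horizon $T$.
\FOR{$j=j_1,j_1-1,\dots,j_0$}
\STATE - If $|\mathcal S|\le1$, return its arm (any arm if $\mathcal S$ is empty).
\STATE - If $j<j_1$ and this phase would raise the number of observations taken after phase $j_1$ above $L$, \emph{abort} and return any arm.
\STATE - Compute $\hat a_i$ from $t_j$ fresh observations of each $i\in\mathcal S$. Remove $i$ if $\hat a_i<\max_{l\in\mathcal S}\hat a_l-x_j$.
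\ENDFOR
\STATE If $|\mathcal S|\ne2$, return any arm of $\mathcal S$.
\STATE \textbf{Duel}: let $\mathcal S=\{i,i'\}$ with $i<i'$. Run the grid test with increments $Z_l=\frac12h\sqrt L(\hat a_i-\hat a_{i'})$, each computed from $\lceil hL/2\rceil$ fresh observations of both arms. Return $i$ if $d=1$, and $i'$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Rule}

\begin{prop}\label{prop:upper}
Let $\delta\to0$. Suppose a preliminary procedure takes $N_0$ observations and returns a set $\mathcal S$ with $\Prob(*\notin\mathcal S)=o(\delta)$. Then
\[
N^*(n,\delta)\le\E N_0+O(\Gamma_n^2\,\E|\mathcal S|)+(\kappa+o(1))\Gamma_n^2/\delta .
\]
\end{prop}

\begin{proof}
Fix $\eps\in(0,1)$ and an integer $T\ge\eps^{-2}$. We will choose $j_0$ and then $K$, depending only on $\eps$, $T$ and the model. Take $h\le\eps/K$ with $1/h$ an integer, and use the test of Lemma \ref{lem:test}(c), so that $\bar e+\bar t\le\rho+3\eps$. Choose $L$ so that $\eta=\delta/(\bar e+2\eps)$. Then $\eta\to0$ and $j_1\to\infty$. Also $L2^{-j}\le t_j\lesssim L2^{-j}$ for $j\le j_1$, and $t_{j_1}\lesssim\Gamma_n^2$. For the analysis, generate the observations of every phase for all arms.

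\emph{Losing the best arm.} Phase $j$ removes $*$ only if $\hat a_i-\hat a_*>x_j$ for some $i$. By Lemma \ref{lem:gap}(a) and (c), this has probability at most
\[
2\,\E\sum_{i\ne*}e^{-t_j(x_j+\Delta_i)^2/16}\le2e^{-j}\,\E\sum_{i\ne*}e^{-t_j\Delta_i^2/16}\lesssim e^{-j}2^{j/2}\eta .
\]
The sum over $j\ge j_0$ is $\lesssim2^{-j_0/4}\eta$.

\emph{The size of the phases.} Let $A_{ij}$ be the event that $\hat a_*-\hat a_i\le x_j$ in phase $j$. If $\Delta_i\ge2x_j$, its probability given the levels is at most $2e^{-t_j\Delta_i^2/64}$. Otherwise $t_j\Delta_i^2<64j$. Since $e^{1/8}<2^{1/4}$, in both cases
\begin{equation}\label{eq:surv}
\Prob(A_{ij}\mid\text{levels})\le2^{1+j/4}e^{-t_j\Delta_i^2/512}.
\end{equation}
Let $V$ be the total size of the phases after the first that fall due while $*$ is present, including a phase refused by aborting. If phase $j-1$ is one of them, it involves at most $2\sum_{i\ne*}I\{A_{ij}\}$ arms. By \eqref{eq:surv} and Lemma \ref{lem:gap}(c),
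\[
\E V\lesssim\sum_{j_0<j\le j_1}2^{j/4}\,\Gamma_n\sqrt{t_j}\lesssim2^{-j_0/4}\eta L .
\]
An abort with $*$ present implies $V>L$, so it has probability $\lesssim2^{-j_0/4}\eta$.

\emph{The survivors.} Put $s=t_{j_0}/1024$, which eventually exceeds $\Gamma_n^2$, and let $b$ be the second best arm. For $i\notin\{*,b\}$, the bound \eqref{eq:surv} at $j_0$ is at most $2^{1+j_0/4}e^{-s(\Delta_i^2+\Delta_b^2)}$. By Lemma \ref{lem:gap}(c) with $r=2$, the probability that such an arm survives all phases together with $*$ is $o(\eta)$.

Let $H$ be the event $|\theta|\le K$, that is, $\Delta_b\le2K/\sqrt L$. Outside $H$ we have $s\Delta_b^2\ge2^{-j_0}K^2/256$. So, taking $r=1$,
\[
\Prob(A_{bj_0}\setminus H)\lesssim2^{3j_0/4}\exp(-2^{-j_0}K^2/256)\,\eta .
\]

Call a run \emph{good} if it ends with $*$ as the only survivor, or if $H$ occurs and the duel is between $*$ and $b$. The estimates above, with $\Prob(*\notin\mathcal S)=o(\eta)$, cover every other run. Choosing first $j_0$ and then $K$ large, we eventually have
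\[
\Prob(\text{not good})\le\eps\eta/T,\qquad \E V\le\eps\eta L .
\]

\emph{The duel.} Imagine that $*$ and $b$ play a duel whenever $H$ occurs. Fix $|\theta|\le K$ and any sequence of midpoints $a\in R$. We claim that the increments $Z_l$ converge in law to independent $N(\theta h,h)$ variables. This is immediate for Normal arms.

For Bernoulli arms, $\sqrt{p(1-p)}=\frac12\sin a$, so both arms have $Lp_i(1-p_i)\to\infty$. With $t=\lceil hL/2\rceil$, the standardized sample mean is therefore asymptotically Normal, and $(\hat p_i-p_i)/(p_i(1-p_i))\to0$ in probability. Since $da/dp=(p(1-p))^{-1/2}$, the mean value theorem gives $\sqrt t(\hat a_i-a_i)\Rightarrow N(0,1)$. This proves the claim.

The test is bounded and almost everywhere continuous. Hence its error probability and the mean of $\tau$ converge to their values under $Q_\theta$, uniformly over $a\in R$. The duel takes at most $\tau L+2T/h$ observations, which is eventually at most $2TL$. By \eqref{eq:dens}, Lemma \ref{lem:gap}(d) and bounded convergence in $\theta$, the imagined duel contributes at most $(\bar e+o(1))\eta$ to the error probability and $(\bar t+o(1))\eta L$ to the mean sample size.

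\emph{Totals.} The error probability is at most $(\bar e+\eps+o(1))\eta$, which is eventually below $\delta$. The first phase costs $\lesssim\Gamma_n^2\E|\mathcal S|$. The later phases cost at most $\E V+L\,\Prob(\text{not good})\le2\eps\eta L$. Duels in runs that are not good cost at most $2\eps\eta L$. So the mean cost after the first phase is eventually at most
\[
(\bar t+5\eps)\eta L=(\bar t+5\eps)(\bar e+2\eps)\frac{\Gamma_n^2}{\delta}\le\frac{(\rho+10\eps)^2}{4}\,\frac{\Gamma_n^2}{\delta}.
\]
Since $\eps$ was arbitrary, the result follows.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{prop}\label{prop:lower}
Let $\delta\to0$ and $m=O(\Gamma_n^2)$. Any rules with $\Prob(C)\ge1-\delta$ satisfy
\[
\E N\ge\E\sum_i\min(N_i,m)+(\kappa-o(1))\Gamma_n^2/\delta .
\]
\end{prop}

\begin{proof}
Let $N'$ count the observations of the two best arms. Since $N\ge\sum_i\min(N_i,m)+N'-2m$, it suffices to show that $\E N'\ge(\kappa-o(1))\Gamma_n^2/\delta$. Choose $L$ so that $\eta=2\delta/\rho$, and fix $K,h,T$ with $T/h$ an integer.

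\emph{Reduction to one parameter.} Fix a pair of arms and a midpoint $a\in R$. Let $P_\theta$, $|\theta|\le K$, be the law under which the pair has levels $a\pm\theta/\sqrt L$ and the other levels are drawn from the prior conditioned to lie below $a-K/\sqrt L$. Reveal at the outset the observation sequences of the other arms and the randomization of the rule. Their law does not depend on $\theta$.

The rule now only decides which arm of the pair to sample next and when to leave the pair for good. Put $d=1$ if it recommends the first arm of the pair, and $d=-1$ in every other case, including nontermination. When the rule stops, $d\ne\sgn\theta$ implies an error. Consider the bounded loss
\[
\Lambda=\min(N'/L,T)+I\{N'\le TL,\ d\ne\sgn\theta\}.
\]
We will prove that
\begin{equation}\label{eq:local}
\int_{-K}^K\E_{P_\theta}\Lambda\,d\theta\ge\rho_K-2Kh-T^{-1/2}-o(1).
\end{equation}
The argument applies to arbitrary sequences of pairs, midpoints $a\in R$ and rules, so the bound is uniform in these choices.

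\emph{The likelihood ratio.} Let $X_s$, $s\le\lfloor TL\rfloor$, be the successive observations of the pair. If the rule leaves the pair earlier, continue with its first arm. Standardize $X_s$ by its mean and variance under $P_0$, change the sign if it came from the second arm, and call the result $\xi_s$. Whatever the allocation, the $\xi_s$ are martingale differences under $P_0$ with conditional variance $1$. We claim that
\begin{equation}\label{eq:lan}
\log\frac{dP_\theta}{dP_0}=\frac{\theta}{\sqrt L}\sum_s\xi_s-\frac{\theta^2T}{2}+o_{P_0}(1).
\end{equation}
For Normal arms this is exact apart from the rounding of $TL$.

For Bernoulli arms, $|\xi_s|/\sqrt L\le\sqrt\eta$ because $a\in R$. If the sampled arm has mean $p'$ under $P_\theta$, the likelihood ratio of $X_s$ is
\[
1+\frac{(p'-p)(X_s-p)}{p(1-p)}=1+\frac{\theta_s\xi_s}{\sqrt L}.
\]
Here $\theta_s$ is predictable, and Taylor's formula for $\sin^2(a/2)$ gives $\theta_s=\theta+O(K^2\sqrt\eta)$. Thus $\sum_s(\theta_s-\theta)\xi_s/\sqrt L\to0$ in mean square. Also $\sum_s\xi_s^2/L\to T$ in mean square, since its variance is at most $T\eta$. Expanding the logarithm proves \eqref{eq:lan}.

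\emph{Coupling with a grid experiment.} Let $\tilde Z_l$ be the sum of $\xi_s/\sqrt L$ over $\lfloor(l-1)hL\rfloor<s\le\lfloor lhL\rfloor$. Let $F_l$ be its distribution function under $P_0$, given the past before this block. A martingale whose increments are uniformly $o(1)$, and whose conditional variances sum to $h+o(1)$, converges in law to $N(0,h)$ \cite[Ch.~3]{hh}. Applying this to an arbitrary sequence of pasts shows that $\sup_x|F_l(x)-\Phi(x/\sqrt h)|\to0$, uniformly over pasts. For Normal arms the same conclusion is immediate.

With independent uniform $(0,1)$ variables $U_l$, set
\[
Z_l=\sqrt h\,\Phi^{-1}\big((1-U_l)F_l(\tilde Z_l-)+U_lF_l(\tilde Z_l)\big).
\]
Let $\mathcal F_l$ be generated by the initial information, the first $l$ blocks and $U_1,\dots,U_l$. Under $P_0$, the variable $Z_l$ is $N(0,h)$ and independent of $\mathcal F_{l-1}$, and $Z_l-\tilde Z_l\to0$ in probability. We therefore have a grid experiment with $Q_0=P_0$.

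By \eqref{eq:lan}, $dP_\theta/dQ_\theta\to1$ in $P_0$-probability. This also holds in $Q_\theta$-probability, because $dQ_\theta/dP_0$ has second moment $e^{\theta^2T}$. Hence the total variation distance $\E_{Q_\theta}(1-dP_\theta/dQ_\theta)^+$ tends to $0$.

Define a grid test as follows. If $N'\le TL$, stop at the first grid time that is at least $N'/L$ and announce $d$. Otherwise stop at $T$ and announce $\sgn Y_T$. Its loss is at most $\Lambda+h+I\{\sgn Y_T\ne\sgn\theta\}$, and
\begin{equation}\label{eq:trunc}
\int_{\mathbb R}\Phi(-|\theta|\sqrt T)\,d\theta=\sqrt{2/(\pi T)}<T^{-1/2}.
\end{equation}
Lemma \ref{lem:test}(b) gives \eqref{eq:local} with $Q_\theta$ in place of $P_\theta$. Since $\Lambda\le T+1$, convergence in total variation gives \eqref{eq:local} itself.

\emph{Averaging over the prior.} Summed over pairs, the configurations just considered have prior density $\eta\,q(a,\theta/\sqrt L,K/\sqrt L)$. By Lemma \ref{lem:gap}(d) and \eqref{eq:local},
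\[
\E N'/L+\delta\ge\eta\,\big(\rho_K-2Kh-T^{-1/2}-o(1)\big).
\]
Let $h\to0$, $T\to\infty$ and then $K\to\infty$. Since $\eta\rho=2\delta$, we obtain $\E N'\ge(1-o(1))\delta L$, and $\delta L=\kappa\Gamma_n^2/\delta$.
\end{proof}

\section{Early Elimination, Bernoulli Case}\label{sec:bern}

When $\delta$ does not vanish, it pays to examine the arms one after another and to stop on meeting an exceptionally good one. The next lemma holds in both models. A \emph{screen} is a procedure that samples a single arm and then passes or rejects it.

\begin{lemma}\label{lem:scan}
Let $\delta_0>0$. Suppose a screen has mean sample size $y_n$ and passing probability $z_n$ under the prior, and passes the best arm with probability tending to $1$. If $t/\Gamma_n^2\to\infty$, then
\[
N^*(n,\delta)\le(g(\delta_0)+o(1))\,n\,(y_n+tz_n).
\]
\end{lemma}

\begin{proof}
Give a rejected arm the score $-\infty$. Give a passed arm the score $\hat a_i$, computed from $t$ fresh observations. Break ties by independent uniform variables. The scores are i.i.d., and the randomized probability integral transform makes them uniform without changing their order. By Lemma \ref{lem:gap}(a) and (c), the best arm fails to have the highest score with probability $o(1)+O(\Gamma_n/\sqrt t)=o(1)$.

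For $0<\eps<\delta_0$ and large $n$, Lemma \ref{lem:search}(c) gives a search with $\Prob(\text{miss})\le\delta_0-\eps$ and $\E D\le n(g(\delta_0-\eps)+\eps)$. Run it on the arms, computing a score only when it is needed, and recommend the arm with the highest score found. The error probability is eventually below $\delta$. By Wald's equation, $\E N=(y_n+tz_n)\E D$. Now let $\eps\to0$.
\end{proof}

For the rest of this section the arms are Bernoulli. Put $\beta_j=\int_0^1p^jf(p)\,dp$ and $B_m=\sum_{j=0}^{m-1}\beta_j$. Thus $B_m$ is the mean cost of sampling an arm until it fails or has $m$ successes. Our assumptions on $f$ give
\[
\beta_j\lesssim\frac1{j+1},\qquad \beta_j\sim\frac{f(1)}j,\qquad B_m\sim f(1)\log m .
\]
They also give $1-F(1-x)\ge cx$ on $[0,1]$. Hence $\Prob(1-p_*>x)\le e^{-cnx}$, and
\begin{equation}\label{eq:top}
\E(1-p_*)^r\lesssim n^{-r},\qquad r=1,2 .
\end{equation}

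We now show that interleaving partial examinations of many arms cannot improve on the search.

\begin{lemma}\label{lem:deep}
Let $n\to\infty$ and $m=\lceil n/\log n\rceil$. Any rules with $\Prob(C)\ge1-\delta$ satisfy
\[
\E\sum_i\min(N_i,m)\ge(g(\delta_0)-o(1))f(1)\,n\log n .
\]
\end{lemma}

\begin{proof}
Call an arm \emph{deep} if the first $m$ entries of its sequence are successes. Let $M$ count the deep arms, and let $D$ count those with $N_i\ge m$. The event $\{N_i>j\}$ depends on arm $i$ only through its first $j$ entries. Therefore, for $0\le j<m$,
\[
\Prob(N_i\ge m,\ i\text{ deep})\le\Prob(N_i>j,\ i\text{ deep})\le\frac{\beta_m}{\beta_j}\,\Prob(N_i>j).
\]
Multiplying by $\beta_j/\beta_m$ and summing over $i$ and $j$ gives
\begin{equation}\label{eq:price}
\E\sum_i\min(N_i,m)\ge\frac{B_m}{\beta_m}\,\E D .
\end{equation}

Condition on the set of deep arms, on the means and sequences of all other arms, and on the randomization of the rule. The deep arms, with their sequences, are then i.i.d. Regard them as items whose scores are their means. Inspect a deep arm, revealing its mean and its whole sequence, when the rule samples it for the $m$th time. Until then it has shown only successes, which are already known. At the end, inspect $J$ if it is deep and uninspected.

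This is a search with side information as in Lemma \ref{lem:search}(b), and it makes at most $D+1$ inspections. It misses only if the rule errs or the best arm is not deep. By \eqref{eq:top}, the latter has probability $O(m/n)=o(1)$.

The variable $M$ is binomial with mean $n\beta_m\to\infty$, so $\Prob(M\ge(1-\eps)n\beta_m)\to1$ for each $\eps\in(0,1)$. Applying Lemma \ref{lem:search}(b) on this event gives, for each $u\in(0,u_*]$,
\[
\delta+\frac{u\,(\E D+1)}{(1-\eps)n\beta_m}\ge w(u)-o(1).
\]
Letting $\eps\to0$ and optimizing over $u$ yields $\E D\ge(g(\delta_0)-o(1))n\beta_m$. Substitute this in \eqref{eq:price} and use $B_m\sim f(1)\log n$.
\end{proof}

\begin{theorem}\label{thm:B}
In the Bernoulli case, if $n/\delta\to\infty$ and $\limsup\delta<1$, then
\[
N^*(n,\delta)\sim f(1)g(\delta)\,n\log n+\kappa\Gamma_n^2/\delta .
\]
In particular, if also $n\to\infty$, then $N^*(n,\delta)\sim f(1)\,n\,\big(g(\delta)\log n+\pi\kappa/(4\delta)\big)$.
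\end{theorem}

\begin{proof}
Suppose first that $\delta_0>0$. The second term is $O(n)$ and so is negligible. Lemma \ref{lem:deep} gives the lower bound. For the upper bound, let $x=(\log n)^{1/3}$ and $m=\lceil n/x\rceil$. Screen an arm by rejecting it at its first failure and passing it after $m$ successes. By \eqref{eq:top}, the best arm passes with probability $1-O(1/x)$. With $t=\lceil xn\rceil$,
\[
y_n+tz_n=B_m+t\beta_m=B_m+O(x^2)\sim f(1)\log n,
\]
and Lemma \ref{lem:scan} applies.

Now let $\delta\to0$, so that $g(\delta)\to1$. If $n\to\infty$, the lower bound follows from Proposition \ref{prop:lower} and Lemma \ref{lem:deep}. If $n$ is constant, the first term is negligible and Proposition \ref{prop:lower} suffices.

For the upper bound, put $m_1=\lfloor\delta^{3/2}n\rfloor$ and $m_2=\lfloor\delta^{2/3}n\rfloor$. Sample each arm up to $m_1$ times, eliminating it at its first failure. Sample each survivor $m_2$ more times, and let $\mathcal S$ contain those with at most one failure. By \eqref{eq:top},
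\[
\Prob(*\notin\mathcal S)\lesssim m_1/n+(m_2/n)^2=o(\delta).
\]
The mean cost is
\[
\E N_0=nB_{m_1}+n\beta_{m_1}m_2\le nB_n+O(n\delta^{-5/6}).
\]
Under the uniform prior, the number of failures in $m_2$ trials is uniform on $\{0,\dots,m_2\}$. Since $f$ is bounded, $\E|\mathcal S|\lesssim n/(m_2+1)\le\delta^{-2/3}$. As $\Gamma_n^2$ is of order $n$, Proposition \ref{prop:upper} gives $N^*\le nB_n+(\kappa+o(1))\Gamma_n^2/\delta$, as required. The last assertion follows from Lemma \ref{lem:gap}(b).
\end{proof}

\section{The Normal Case}\label{sec:normal}

A typical Normal arm can be dismissed after a bounded number of observations, and the task is to find that number. Put $v=\sqrt{2\log n}$ and $\ell=\log(1/\delta)$. Let $\bar X_{ij}$ be the mean of the first $j$ entries of the sequence of arm $i$, and define
\[
b_j=v-\sigma\sqrt{2\ell/j},\qquad s_j=\Prob(\bar X_{ij}>b_j).
\]
Since $\bar X_{ij}$ is $N(0,1+\sigma^2/j)$, the number $s_j$ is the $j$th summand in \eqref{eq:N}.

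\begin{lemma}\label{lem:stairs}
Let $n\to\infty$. For any rules with $\Prob(C)\ge1-\delta$ and each fixed $j\ge1$,
\[
\frac1n\sum_i\Prob(N_i>0)\ge g(\delta_0)-o(1),\qquad
\frac1n\sum_i\Prob(N_i>j)\ge s_j-o(1).
\]
\end{lemma}

\begin{proof}
For the first bound, inspect an arm when it is first sampled, and inspect $J$ at the end. This search misses with probability at most $\delta$, so Lemma \ref{lem:search}(b) and \eqref{eq:g} give the result.

For the second, pass to a subsequence on which $b_j\to b\in[-\infty,\infty]$. There is nothing to prove if $b=\infty$. Otherwise fix a real $x>b$, and $\eps>0$ such that eventually $b_j\le x-\eps$. Constants below may depend on $x$ and $j$.

Given $\bar X_{ij}=x$, the density of $\mu_i$ at $y$ is proportional to $\exp(-y^2/2-j(y-x)^2/(2\sigma^2))$. Integrating it over $[v,v+1/v]$ gives
\[
\zeta:=\Prob(\mu_i>v\mid\bar X_{ij}=x)\gtrsim\frac1{nv}\,e^{-j(v-x)^2/(2\sigma^2)} .
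\]
Also $\delta=e^{-j(v-b_j)^2/(2\sigma^2)}$. Hence $\delta/(n\zeta)\lesssim ve^{-j\eps(v-x)/\sigma^2}\to0$.

Consider the events
\[
E_i=\Big\{N_i\le j,\ J\ne i,\ \bar X_{ij}>x,\ \max_{l\ne i}\mu_l\le v\Big\}.
\]
The event $E_i$ depends on arm $i$ only through its first $j$ entries, and the posterior of $\mu_i$ increases stochastically with $\bar X_{ij}$. Thus $\Prob(E_i,\ \mu_i>v)\ge\zeta\,\Prob(E_i)$. The events $E_i\cap\{\mu_i>v\}$ are disjoint and each implies an error. So $\sum_i\Prob(E_i)\le\delta/\zeta=o(n)$.

Finally, $\sum_i\Prob(J=i)=1$ and $\Prob(\mu_*>v)\le n\Phi(-v)\to0$. It follows that $n^{-1}\sum_i\Prob(N_i>j)\ge\Prob(\bar X_{1j}>x)-o(1)$. Let $x$ decrease to $b$.
\end{proof}

\begin{theorem}\label{thm:N}
In the Normal case, if $n/\delta\to\infty$ and $\limsup\delta<1$, then
\[
N^*(n,\delta)\sim n\Big(g(\delta)+\sum_{1\le j\le\sigma^2}s_j\Big)+\kappa\Gamma_n^2/\delta .
\]
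\end{theorem}

\begin{proof}
If $\delta_0>0$, the right side is asymptotic to $ng(\delta_0)$, and Lemma \ref{lem:stairs} gives the lower bound. For the upper bound, pass an arm if a single observation exceeds $v/2$. Then $y_n=1$ and $z_n\le n^{-c}$. The best arm passes with probability tending to $1$, because $\mu_*/v\to1$ in probability. Apply Lemma \ref{lem:scan} with $t=\lceil\log^2n\rceil$.

If $n\delta\to0$, then $n=o(\Gamma_n^2/\delta)$. The result follows from Proposition \ref{prop:lower}, and from Proposition \ref{prop:upper} with $\mathcal S$ the set of all arms.

After passing to a subsequence, the remaining case is $\delta\to0$ with $n\delta$ bounded away from $0$. Then $n\to\infty$ and $\ell\le\log n+O(1)$. Put $m=\lfloor\sigma^2\rfloor+1$. Since $\E\min(N_i,m)=\sum_{j=0}^{m-1}\Prob(N_i>j)$, Proposition \ref{prop:lower} and Lemma \ref{lem:stairs} give the lower bound.

For the upper bound, eliminate arm $i$ at the first $j\le m$ with $\bar X_{ij}\le b_j-v^{-1/2}$. Let $\mathcal S$ contain the arms not eliminated. Then
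\[
\E N_0\le n\Big(1+\sum_{1\le j<m}s_j+o(1)\Big).
\]
Because $m>\sigma^2$, eventually $b_m-v^{-1/2}\ge cv$. So $\E|\mathcal S|/n$ is bounded by a negative power of $n$, and $\Gamma_n^2\E|\mathcal S|=o(n)$.

Next, $n\Phi(-v+v^{-1/2})\gtrsim e^{\sqrt v}/v$, which grows faster than $v^2=2\log n$. Thus eventually $\Prob(\mu_*<v-v^{-1/2})\le n^{-2}=o(\delta)$. Outside that event, eliminating $*$ at step $j$ requires $\bar X_{*j}-\mu_*\le-\sigma\sqrt{2\ell/j}$. This has probability
\[
\Phi(-\sqrt{2\ell})\le\delta/\sqrt{4\pi\ell}=o(\delta).
\]
Hence $\Prob(*\notin\mathcal S)=o(\delta)$, and Proposition \ref{prop:upper} completes the proof.
\end{proof}

\begin{ex}
Let $\delta=n^{-\gamma}$ with $0<\gamma<1$. Then $N^*/n\to\lceil\gamma\sigma^2\rceil$ if $\gamma\sigma^2$ is not an integer, and $N^*/n\to\gamma\sigma^2+\frac12$ if it is. For $\gamma\ge1$, near ties dominate and $N^*\sim2\kappa\sigma^2n^\gamma\log n$.
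\end{ex}

\section{VT versus the Optimum}\label{sec:comp}

Take Bernoulli arms with the uniform prior. Let $X>W$ be the two largest means, and let $S=W(1-X)/(X(1-W))$. Proposition 1 of \cite{arz} gives an interval, with upper endpoint $\E[1/(1+S^k)]$, that is used to choose the critical value $k$ of VT. Any $k$ chosen from either endpoint satisfies the hypothesis below.

\begin{prop}
If $\E[1/(1+S^k)]\ge1-\delta$, then VT with critical value $k$ has $\E N\ge n\log(n/2)/(12\delta)$.
\end{prop}

\begin{proof}
The variable $U=(1-X)/(1-W)$ is uniform and independent of $W$. By Bernoulli's inequality, $1/S=1+(1/U-1)/W\le U^{-1/W}$. Since $\E W\ge1/3$,
\[
\delta\ge\tfrac12\,\E S^k\ge\tfrac12\,\E\frac W{W+k}\ge\frac1{12k}.
\]
An eliminated arm has had at least $k$ failures. Let $T_i$ be the position of the $k$th failure of arm $i$, so that $\Prob(T_i>t)=\min(1,k/(t+1))$. Then
\[
\E N\ge\sum_i\E\min(T_i,kn)-kn=nk\sum_{t=k+1}^{kn}\frac1t\ge nk\log(n/2).\qedhere
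\]
\end{proof}

Per arm, this rule pays the product of $\log n$ and $1/\delta$, whereas the optimum in Theorem \ref{thm:B} is a weighted sum of the two. Its sample size exceeds the optimum by a factor at least of order $\min(\log n,1/\delta)$.

\section{Conclusion}

For both Bernoulli and Normal arms, the least mean sample size is asymptotically a search cost plus the cost of resolving a near tie, and we have identified both. At fixed confidence with many arms, an asymptotically optimal rule examines on average only a fraction $g(\delta)$ of the arms. As $\delta\to0$, early elimination followed by phased VT and a duel is asymptotically optimal. The results give no rate of convergence, and $\kappa$ is characterized by an optimal stopping problem rather than in closed form. Bernoulli priors whose density vanishes or is unbounded at $1$ are not covered.

\appendices
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:search}]
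(a) The series $\psi(y)=\sum_{k\ge2}y^k/(k(k-1))$ shows that $\psi$ is increasing and $\psi(y)\le y^2$ on $[0,1]$. So $1-\psi(\min(w^+,u,1))/u$ extends continuously to $u=0$, takes values in $[0,1]$, and is at least $1-1/u$. Peano's theorem, applied with this right side, gives a $C^1$ solution with $0\le w\le u$ that reaches $1$ at a finite $u_*$. Up to $u_*$ it solves the stated equation. It is unique because the squared difference of two solutions is nonincreasing.

The function $g$ is convex and lies between $(1-\delta)/u_*$ and $1$, so it is continuous on $(0,1)$. The equation gives $w(u)=u+O(u^2)$, and then $w(u)=u-u^2/4+O(u^3)$. As $w(u)<u$ for $u>0$, it follows that $1-w(u)/u\ge cu$ on $(0,u_*]$. Hence the infimum
\[
1-g(\delta)=\inf_u\{1-w(u)/u+\delta/u\}
\]
may be restricted to $u=O(\sqrt\delta)$. There it equals $\inf_u(u/4+\delta/u)+O(\delta)=\sqrt\delta+O(\delta)$. Also $g(0)=1$.

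(b) Replace each score by its upper tail probability, which is uniform, and put $e=u/M$. Suppose $r$ items remain and the smallest tail probability seen is $x$, with $x=1$ initially. Stopping now costs $\ell_r(x)=1-(1-x)^r$, where $\ell_0=0$. With $U$ uniform, define
\[
v_0=0,\qquad v_{r+1}=e+\E\min(\ell_r(U),v_r).
\]
Note that $v_r\le er$. We show by induction that the optimal remaining cost is $\min(\ell_r(x),v_r)$. Only the conditional law of the uninspected scores is used, so side information changes nothing.

With $r+1$ items left, continuing costs $e+\E\min(\ell_r(x),\ell_r(U),v_r)$. This is at most $v_{r+1}$, with equality if $\ell_r(x)\ge v_r$. If $\ell_r(x)<v_r$, it equals
\[
e+\E\,\ell_r(\min(x,U))=e+\frac r{r+1}\ell_{r+1}(x)\ge\frac{v_{r+1}+r\,\ell_{r+1}(x)}{r+1}\ge\min(\ell_{r+1}(x),v_{r+1}).
\]
The equality holds because the best item, if uninspected, is equally likely to be any of the $r+1$ remaining. Taking the minimum with the stopping cost completes the induction. Thus $r_M(u)=\min(1,v_M)$.

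For $r\ge1$, the map $T_r(y)=\E\min(\ell_r(U),y)$ is $1$-Lipschitz, and $T_r(y)=\int_0^y(1-x)^{1/r}dx$ for $y\in[0,1]$. We have $\psi(y)=-\int_0^y\log(1-x)\,dx$, and $0\le\exp(-z)-1+z\le z^2/2$ for $z\ge0$. Therefore
\[
0\le T_r(y)-y+\frac{\psi(y)}r\le\frac1{2r^2}\int_0^y\log^2(1-x)\,dx\le\frac y{r^2}.
\]
Let $\omega$ be the modulus of continuity of $w'$ on $[0,u_*]$. Taking $y=w(er)\le er$ gives, for $1\le r<M$,
\[
\big|e+T_r(w(er))-w(e(r+1))\big|\le e/r+e\,\omega(e).
\]
Also $|v_1-w(e)|\le e\,\omega(e)$. Summing these errors yields
\[
|v_M-w(u)|\le u_*\,\omega(u_*/M)+u_*(1+\log M)/M\to0 .
\]

(c) Mixing searches shows that $g_M$ is convex. Since $g_M(\delta)\ge(1-\delta)/M>0=g_M(1)$, it has a supporting line of negative slope at $\delta$. Consequently
\[
g_M(\delta)=\max_{u>0}\frac{r_M(u)-\delta}{u}.
\]
For $u\le\delta$ this ratio is nonpositive, as is the one in \eqref{eq:g}, because $r_M(u)\le u$ and $w(u)\le u$. For $u\ge u_*$ it is at most $(1-\delta)/u_*\le g(\delta)$. On $[\delta,u_*]$ it converges uniformly by (b).
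\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
(a) Forcing a test to decide by time $1$ increases its error probability by at most $\Prob_\theta(\tau>1)\le\E_\theta\tau$. By the Neyman--Pearson lemma, the errors of the forced test at $\theta>0$ and $-\theta$ sum to at least $2\Phi(-\theta)$. Hence $\rho\ge\int_0^\infty2\Phi(-\theta)\,d\theta=\sqrt{2/\pi}$.

For the upper bound, choose an integer $j'\ge0$ with $2^{j'}\ge K$. Look at the times $t=4^{-j}$ for $j=j',\dots,0$, and announce $\sgn Y_t$ as soon as $|Y_t|\ge j\sqrt t$. The first look contributes at most $2K4^{-j'}\le2$ to $\bar t$. The probability of continuing after look $j$ has integral at most $2j2^j$ in $\theta$, and the next look costs at most $4^{1-j}$. The probability of an error at look $j$ has integral at most
\[
\int_{\mathbb R}\Phi(-j-|\theta|2^{-j})\,d\theta\le2^{j+1}e^{-j^2/2}.
\]
Both resulting series converge, with bounds independent of $K$.

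(b) The $K$-risk of a grid test is
\[
\E_{Q_0}\int_{-K}^K\big(\tau+I\{d\ne\sgn\theta\}\big)e^{\theta Y_\tau-\theta^2\tau/2}\,d\theta .
\]
Minimizing it is a finite horizon stopping problem for the Markov chain $(Y_{lh})$. By backward induction, the minimum does not depend on the filtration. It is attained by a test whose action at time $lh$ is a Borel function of $Y_{lh}$. This test can be run on Brownian motion, so its risk is at least $\rho_K$.

(c) Take a nearly optimal Brownian test and round its stopping time up to the grid. If it has not stopped by $T$, announce $\sgn Y_T$. By \eqref{eq:trunc}, the minimum in (b) is strictly less than $\rho_K+2Kh+T^{-1/2}$. Approximate the finitely many Borel sets defining the minimizing test by finite unions of intervals. This alters the test on an event of arbitrarily small $Q_0$-probability. By the Cauchy--Schwarz inequality, its $Q_\theta$-probability is small uniformly in $|\theta|\le K$. The loss is bounded, so the strict inequality is preserved.
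\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
(a) By Jensen's inequality, the Kullback--Leibler divergence between Bernoulli laws with levels $a,a'$ is at least
\[
-2\log\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)=-2\log\cos\frac{a-a'}2\ge\frac{(a-a')^2}4 .
\]
Chernoff's bound gives $\Prob(\pm(\hat a-a)\ge x)\le e^{-tx^2/4}$, which also holds for Normal arms. Apply it to both arms with $x/2$.

For fixed $n$, part (c) follows because $\nu$ is bounded. Part (d) follows from the continuity of translation in $L^2$, the uniform continuity of $G$, and $\eta L\to\infty$. It remains to treat large $n$.

We will choose a coordinate $x=\gamma_n(a-a_n)$ and put $\lambda_n(x)=n\nu(a)/\gamma_n$. With $x^-=\max(-x,0)$, we verify for $n\ge4$ that
\begin{equation}\label{eq:env}
\lambda_n(x)\lesssim e^{-x},\qquad G(a)^{n-3}\le e^{-c(x^-)^2},\qquad \lambda_n\to\lambda\ \text{ locally uniformly}.
\end{equation}

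In the Bernoulli case take $a_n=\pi$ and $\gamma_n=\sqrt n$. Since $\nu(a)=\frac12f(p)\sin a$ on $[0,\pi]$, we have $\lambda_n(x)\lesssim x^-$ and $\lambda(x)=f(1)x^-/2$. On that interval, $1-G(a)\gtrsim1-p\gtrsim x^2/n$, and $G=0$ to its left. This proves \eqref{eq:env}.

In the Normal case let $y_n>0$ solve $n\Phi'(y_n)=y_n$, so that $y_n^2\sim2\log n$. Take $x=y_n(\mu-y_n)$, which means $\gamma_n=\sigma y_n$. Then $\lambda_n(x)=\exp(-x-x^2/(2y_n^2))$ and $\lambda(x)=e^{-x}$. For $-y_n^2\le x\le0$,
\[
n(1-G(a))=\int_x^\infty\lambda_n\ge\int_0^{|x|}e^{z/2}dz\ge x^2/4 .
\]
For $x<-y_n^2$ we have $\mu<0$, so $G(a)\le e^{-(1+\mu^2)/2}$, while $x^2\lesssim n(1+\mu^2)$. This again proves \eqref{eq:env}.

In both cases $G^{n-2}\to\exp(-\int_x^\infty\lambda)$ locally uniformly. By dominated convergence,
\[
\frac{\Gamma_n}{\gamma_n}\to\int\lambda(x)^2\exp\Big(-\int_x^\infty\lambda\Big)dx .
\]
The limit is $\sqrt{\pi f(1)}/2$ in the Bernoulli case and $1$ in the Normal case, which proves (b).

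For (c), put $s'=s/\gamma_n^2\ge c$. Conditioning on the level of the best arm bounds the expectation by
\[
\int\lambda_n(x)\,G(a)^{n-3}\Big(\int_0^\infty\lambda_n(x-y)e^{-s'y^2}dy\Big)^rdx .
\]
By \eqref{eq:env}, the inner integral is $\lesssim e^{-x}/\sqrt{s'}$. Since $\int e^{-(r+1)x-c(x^-)^2}dx<\infty$, the whole expression is $\lesssim(s')^{-r/2}\lesssim(\Gamma_n/\sqrt s)^r$.

For (d), a shift of at most $K/\sqrt L$ in $a$ is a shift of $O(K\eta)=o(1)$ in $x$. Along any sequence of such shifts, \eqref{eq:env} and dominated convergence show that $q$, written as a density in $x$, converges in $L^1$. The limit is the probability density proportional to $\lambda(x)^2\exp(-\int_x^\infty\lambda)$, whatever the shifts. Finally, in the Bernoulli case each fixed $x<0$ is eventually regular, because
\[
Lp(1-p)=\tfrac14L\sin^2(x/\sqrt n)\gtrsim x^2/\eta^2 .
\]
Hence the mass of $R$ tends to $1$.
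\end{proof}

\end{document}
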